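# Jackknife empirical likelihood with withheld calibration variables: how many recalibrated replicates are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract** A survey agency calibrates its weights on $p$ auxiliary variables, which it withholds. It releases the study variable, the design weights, the calibration weights, and $K$ replicate columns obtained by recalibrating data-independent perturbations of the design weights. We consider parameters defined by bounded U-statistic kernels, under single-stage unequal probability sampling with replacement from an infinite population, with $p$ and $K$ fixed and known. Under regularity conditions, we prove that a scale factor computed from the file can make the jackknife pseudo-empirical likelihood ratio asymptotically chi-square, whatever the withheld variables, if and only if $K\ge p-1$. We also find the minimax length of locally uniformly valid confidence intervals, relative to the agency's own interval. It is infinite if $K=0$ and $p\ge2$, equals that of Student's interval with $K$ degrees of freedom if $1\le K\le p-2$, and equals one if $K\ge p-1$. Under equal probabilities and for $K\le p-2$, the minimax relative squared error for the share of variance removed by calibration is $2(p-K-1)/\{p(K+3)\}$.

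**2000 MR Subject Classification** 62D05, 62G15, 62C20

## 1 Introduction

Most survey data are analysed outside the agency that collected them, by users who receive weights but not the variables behind the weights. Empirical likelihood, due to Owen (1988), appeals to such users because it needs no parametric model and its critical values come from Wilks' theorem. For survey data, however, Wilks' theorem holds only after the likelihood has been rescaled by a design variance.

Chen and Sitter (1999) brought design weights into the likelihood, and Wu and Rao (2006) found the rescaling. Rao and Wu (2010) gave a version based on calibration weights, from which the calibration constraints disappear. Shang and Chen (2023) combined these constructions with the jackknife empirical likelihood of Jing, Yuan and Zhou (2009). Their Theorem 3.3 concerns calibration weights, and its scale factor requires a consistent estimator of the variance of the regression estimator. The usual estimator is built from residuals on the auxiliary variables (Deville and Särndal, 1992; Hartman, Hazlett and Sadeghpour, 2025). The auxiliary variables have thus left the constraints, but they remain in the scale factor.

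Replicate weights are the standard remedy. Zhao, Rao and Wu (2020) developed empirical likelihood for public-use files, assuming that the replicates estimate the variance consistently. Kim and Wu (2013) showed how an agency can use its design information to construct efficient replicates. A fixed number of ordinary replicates leads to a Student interval (Wolter, 2007; Lam, 2022). He and Lam (2024) proved optimality of such intervals within a class of procedures that use only the replicate *estimates*. A survey user has much more information, namely the replicate *weights* of every unit. Weights are known to reveal post-strata (de Waal and Willenborg, 1997) and cluster labels (Lu and Sitter, 2008). We know of no lower bound on interval length that lets the user exploit the whole file.

This article determines how far the requirement in Shang and Chen's theorem can be removed, for single-stage sampling with replacement and ordinary recalibrated replicates. With $p$ withheld variables and released design weights, $p-1$ replicates already restore Wilks' theorem. With fewer replicates no scale factor does so, and no use of the file improves on Student's interval in the minimax sense. Section 2 describes the file and the likelihood. Section 3 states the upper and lower bounds, and Section 4 evaluates them. Section 5 applies them to public-use files, and Section 6 concludes. The Appendix contains the proofs.

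## 2 Methodology

We use the usual idealization of a negligible sampling fraction. The records $(y_i,d_i,x_i)$, $i=1,\dots,n$, are independent with a common law $S$. Here $x_i\in\mathbb R^p$, $p\ge1$, and $d_i$ plays the role of $n/(N\pi_i)$, so that $Ed=1$. The population distribution $P$ is given by $Pf=E(df)$.

For a symmetric kernel $h$ of degree $r$, put
$$\theta=P^rh,\qquad g(y)=P^{r-1}h(y,\cdot),\qquad \psi=r(g-\theta),\qquad \sigma^2=P\psi^2 .$$
Let $\bar X$ and $\Sigma$ be the population mean and covariance of $x$. Let $e=\psi-\beta'(x-\bar X)$ be the population least squares residual, and define
$$V=E(d^2e^2),\qquad R^2=1-Pe^2/\sigma^2 .$$

### 2.1 Calibration weights and replicate weights

Let $\xi_{ik}$, $k=0,\dots,K$, be known nonrandom multipliers with $\xi_{i0}=1$, and put $b_{ik}=d_i\xi_{ik}$. Write $\tilde x_i=(1,(x_i-\bar X)')'$. Following Deville and Särndal (1992), the agency computes
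$$w_{ik}=b_{ik}F(\lambda_k'\tilde x_i),\qquad \frac1n\sum_i w_{ik}\tilde x_i=(1,0,\dots,0)'. \tag{1}$$
The choices $F(t)=1+t$, $\exp(t)$ and $1/(1-t)$ give regression, raking and empirical likelihood weights. We take the root with $\|\lambda_k\|\le n^{-1/3}$. It exists and is unique with probability tending to one, and otherwise we put $w_{ik}=b_{ik}$.

Column $0$ holds the calibration weights, and columns $1,\dots,K$ are the replicates. The *file* is
$$\{(y_i,d_i,w_{i0},\dots,w_{iK}):i=1,\dots,n\}.$$
The user knows $p$, $F$ and the multipliers, but neither the $x_i$ nor $\bar X$.

### 2.2 Jackknife empirical likelihood from the file

Let $\hat P_k$ put mass $w_{ik}/n$ on unit $i$, and let $T_k=\hat P_k^rh$. Write $\tilde w_i=w_{i0}/n$. Let $T^{(-i)}$ be $T_0$ recomputed after deleting unit $i$ and renormalizing the weights. We use the weighted pseudo-values (compare Berger and Skinner, 2005)
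$$v_i=T_0+\frac{1-\tilde w_i}{\tilde w_i}\,(T_0-T^{(-i)}),$$
and denote their $\tilde w$-weighted mean and variance by $\bar v$ and $\hat\sigma^2$.

Shang and Chen jackknife the unweighted statistic. The two definitions agree for a mean, but theirs can be off centre when $y$ and $d$ are dependent. For the variance kernel, the weighted mean of their pseudo-values tends to $\theta+(Py-Ey)^2$. Our lower bound on interval length applies to either definition.

For a scale factor $m>0$, the log-likelihood ratio is
$$r_{JEL}(t)=-2m\max\Big\{\sum_i\tilde w_i\log\frac{p_i}{\tilde w_i}:\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iv_i=t\Big\}.$$
We take $m=n\hat\sigma^2/\hat V$, with two choices of $\hat V$.

The first is the replication estimator. For $K\ge1$, let $\mathbf t=(T_k-T_0)_{k=1}^K$, and let $\Gamma_n$ have entries $n^{-1}\sum_i(\xi_{ik}-1)(\xi_{il}-1)$, $1\le k,l\le K$. Put
$$\hat V_{rep}=n\,\mathbf t'\Gamma_n^{-1}\mathbf t/K .$$

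The second uses the weights as regressors. Let $I_+$ be the set of units whose multipliers are all positive. For $i\in I_+$ the user can compute
$$q_{ik}=F^{-1}(w_{ik}/b_{ik})=\lambda_k'\tilde x_i .$$
Regress $v_i$ on $(1,q_{i0},\dots,q_{iK})$ over $I_+$, with weights $d_i$. Let $\hat e_i$ be the residuals and $\hat R_0^2$ the coefficient of determination. Put
$$\hat V_{reg}=|I_+|^{-1}\sum_{i\in I_+}d_i^2\hat e_i^2 .$$

## 3 Main results

Throughout, $p$, $K$, $h$ and the law $Q$ of $(y,d)$ are fixed. We impose the following conditions.

**(C1)** The kernel is bounded, $d$ is bounded away from zero and infinity, and $d\psi(y)$ is not almost surely an affine function of $d$.

**(C2)** $E\exp(c\|x\|)<\infty$ for some $c>0$, $\Sigma$ is nonsingular, and $V>0$.

**(C3)** The multipliers are nonnegative, $\sum_i\xi_{ik}=n$, and $\max_{i,k}\xi_{ik}=O(\log n)$. Moreover $|I_+|\to\infty$, and $\Gamma_n$ tends to a positive definite matrix $\Gamma$.

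**(C4)** $F$ is twice continuously differentiable near zero, with $F(0)=F'(0)=1$.

The last part of (C1) excludes the case in which $\psi$ is an affine function of the inclusion probability. Condition (C3) covers Fay's perturbed half-samples with orthogonal signs, bootstrap counts conditionally on their values, and $K$ columns of a jackknife with a fixed number, greater than $K$, of equal groups.

As usual in survey asymptotics, the population may vary with $n$. A sequence of laws $S_n$ is *admissible* if $E_{S_n}d=1$ and $\sup|dS_n/dS-1|=O(n^{-1/2})$, for some $S$ that has marginal $Q$ and satisfies (C2). The target $\theta_n$ and the calibration mean are those of $S_n$. The constants $V$ and $R^2$ are those of $S$.

### 3.1 What the file can achieve

Fix $0<\alpha<1$. Let $z$ and $t_K$ be the upper $\alpha/2$ quantiles of the normal law and of Student's law with $K$ degrees of freedom.

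**Theorem 3.1** *Under (C1)–(C4), the following hold along every admissible sequence.*

*(a) If $K\ge1$ and $\hat V=\hat V_{rep}$, then $\hat V/V\to\chi_K^2/K$ and $r_{JEL}(\theta_n)\to F_{1,K}$ in distribution.*

*(b) If $K\ge p-1$ and $\hat V=\hat V_{reg}$, then $\hat V\to V$ in probability and $r_{JEL}(\theta_n)\to\chi_1^2$ in distribution.*

*In both cases, for fixed $c>0$, the interval $\{t:r_{JEL}(t)\le c^2\}$ has length $2c(\hat V/n)^{1/2}\{1+o_p(1)\}$.*

Part (a) is the familiar Student limit in likelihood form. Part (b) obtains consistency from finitely many ordinary replicates.

### 3.2 What no procedure can achieve

A procedure may now be any randomized function of the file, and it may depend on $Q$. An interval $C_n$ is *valid* if $\liminf\Pr(\theta_n\in C_n)\ge1-\alpha$ along every admissible sequence. The agency's normal interval around $T_0$ has asymptotic length $2z(V/n)^{1/2}$. We measure the user's interval against it by
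$$\mathcal L(C)=\sup_{(S_n)}\ \sup_{M<\infty}\ \limsup_{n\to\infty}E\min\Big\{M,\frac{|C_n|}{2z(V/n)^{1/2}}\Big\}.$$
The truncation discards events of vanishing probability. Lower bounds for $\mathcal L$ also hold without it.

**Theorem 3.2** *Under (C1)–(C4),*
$$\inf_{C\ \mathrm{valid}}\mathcal L(C)=
\begin{cases}
\infty,&K=0,\ p\ge2,\\[2pt]
\ell_K:=\dfrac{t_K}{z}\,E(\chi_K^2/K)^{1/2},&1\le K\le p-2,\\[6pt]
1,&K\ge p-1.
\end{cases}$$
*The finite values are attained by the intervals of Theorem 3.1, with $c=t_K$ in (a) and $c=z$ in (b).*

The answer does not depend on the kernel, the calibration function, or the joint law of the study variable and the design weight.

**Theorem 3.3** *Under (C1)–(C4), the following statements are equivalent.*

*(i) $K\ge p-1$.*

*(ii) Some estimator computed from the file is consistent for $V$ along every admissible sequence.*

*(iii) Some scale factor computed from the file makes $r_{JEL}(\theta_n)\to\chi_1^2$ in distribution along every admissible sequence.*

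*If $K\le p-2$, then (ii) fails even when $R^2$ is known to lie in a given open subinterval of $(0,1)$.*

The least favourable auxiliary variables in Theorem 3.2 predict $\psi$ almost perfectly. The next theorem gives an exact bound that also applies to weak predictors. Under equal probabilities $V=\sigma^2(1-R^2)$, so $R^2$ is the share of variance removed by calibration.

**Theorem 3.4** *Assume (C1)–(C4), $K\le p-2$ and $0<\rho<1$. Every estimator $\hat R^2$ computed from the file satisfies*
$$\sup_{(S_n):\,0<R^2\le\rho}\ \sup_{M<\infty}\ \limsup_{n\to\infty}E\min\Big\{M,\Big(\frac{\hat R^2}{R^2}-1\Big)^2\Big\}\ \ge\ \frac{2(p-K-1)}{p(K+3)} .$$
*If $d\equiv1$, equality holds for $\hat R^2=(p+2)\hat R_0^2/(K+3)$.*

The lower bounds compare experiments in the manner of Le Cam (1986). The main step is Lemma A.1, which shows that for suitable auxiliary variables all $n(K+1)$ weights can be simulated from a statistic of fixed dimension. We then use nearly invariant priors, as in the classical Hunt–Stein argument (Lehmann and Romano, 2005). The estimator in Theorem 3.4 is analogous to trace estimation from random orthogonal directions (Wimmer, Wu and Zhang, 2014).

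## 4 Numerical studies

Table 1 evaluates the formulas of Theorems 3.2 and 3.4. No simulation is involved.

**Table 1.** Minimax relative length (RL) at level 0.95, and minimax relative squared error (RE) for $R^2$ under equal probabilities.

| $K$ | 0 | 1 | 2 | 3 | 5 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| RL, $p=1$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| RL, $p=3$ | ∞ | 5.17 | 1 | 1 | 1 | 1 | 1 |
| RL, $p=10$ | ∞ | 5.17 | 1.95 | 1.50 | 1.25 | 1.14 | 1 |
| RE, $p=3$ | 0.444 | 0.167 | 0 | 0 | 0 | 0 | 0 |
| RE, $p=10$ | 0.600 | 0.400 | 0.280 | 0.200 | 0.100 | 0.018 | 0 |

(a) The simulations of Shang and Chen use one auxiliary variable. In our setting this is the only dimension in which design weights and calibration weights alone always suffice.

(b) The transition is abrupt. For $p=3$, a second replicate lowers the minimax length from 5.17 to 1. Student's interval with the same two replicates has relative length 1.95.

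(c) The infinite entries do not mean that valid intervals fail to exist, since the user can ignore the calibration. They mean that no valid interval stays within a constant factor of the agency's length.

## 5 Application to public-use survey files

The files considered by Zhao, Rao and Wu (2020) contain final weights and final replicates, but no design weights. When the replicates are of the form (1), all our lower bounds apply, because such a file is a function of ours. They also survive any rounding of the weights.

For unrounded raking weights with positive multipliers, one more replicate makes up for the missing design weights. Indeed,
$$\log\frac{w_{ik}}{\xi_{ik}w_{i0}}=(\lambda_k-\lambda_0)'\tilde x_i,\qquad k=1,\dots,K.$$
If $K\ge p$, then by (A1) below these variables and a constant span the same space as $\tilde x_i$, with probability tending to one. Also $w_{i0}/d_i\to1$ uniformly in probability, so $w_{i0}$ can replace $d_i$ in $\hat V_{reg}$, and Theorem 3.1(b) continues to hold. Multipliers from a known finite set can be recovered by rounding $w_{ik}/w_{i0}$. Such a file therefore also discloses the withheld variables of every respondent, up to one common affine transformation.

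## 6 Conclusion

In the setting studied here, jackknife empirical likelihood with calibration weights can dispense with the auxiliary variables exactly when the file has at least as many calibrated columns as there are such variables. With fewer columns, Student's interval is minimax if there is at least one replicate, and the loss is unbounded if there is none.

The lower bounds use continuous auxiliary variables, and need not hold if these are known to be categorical. They do not cover columns that the agency designs using $x$ or $y$. We have not treated large sampling fractions, multistage designs or growing $p$.

## Appendix

We write $\rho_n$ for $n^{-1/2}$ times a power of $\log n$, which may change from line to line, and TV for total variation distance. Put
$$\Omega=\mathbf 1\mathbf 1'+\operatorname{diag}(0,\Gamma).$$
By (C3), this matrix is positive definite and $n^{-1}\sum_i\xi_{ik}\xi_{il}\to\Omega_{kl}$ for $0\le k,l\le K$.

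**Proof of Theorem 3.1.** In this proof, $P$, $g$, $\psi$ and $e$ are defined from $S_n$. All moment bounds are uniform in $n$, and $\max_i\|x_i\|=O_p(\log n)$.

*Calibration.* Put $\bar b_k=n^{-1}\sum_ib_{ik}$. Let $Z$ be the $(K+1)\times p$ matrix with rows $Z_k=n^{-1/2}\sum_ib_{ik}(x_i-\bar X)'$. By Chebyshev's inequality,
$$\bar b_k=1+O_p(n^{-1/2}),\qquad n^{-1}\sum_ib_{ik}\tilde x_i\tilde x_i'=\operatorname{diag}(1,\Sigma)+o_p(1).$$
By Lyapunov's theorem, $Z$ has a centred Gaussian limit with the nonsingular covariance $\Omega\otimes E\{d^2(x-\bar X)(x-\bar X)'\}$.

On $\|\lambda_k\|\le n^{-1/3}$, the Jacobian of the calibration equation in (1) is uniformly $\operatorname{diag}(1,\Sigma)+o_p(1)$. At zero its two sides differ by $O_p(n^{-1/2})$. The contraction theorem gives a unique root, of the form
$$\sqrt n\,\lambda_k=(\gamma_k,-A_k)',\qquad \gamma=O_p(1),\qquad A=Z\Sigma^{-1}+o_p(1), \tag{A1}$$
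where $A$ has rows $A_k$. In particular, $\max_{i,k}|w_{ik}-b_{ik}|=O_p(\rho_n)$.

*Linearization.* Let $\mu_k$ put mass $b_{ik}/n$ on unit $i$. Then $\mu_k-P=n^{-1}\sum_i\xi_{ik}(d_i\delta_i-P)$ is an average of independent centred measures, each of norm $O(\log n)$. Expand $\mu_k^rh$ in powers of $\mu_k-P$. A term of order $j$ has second moment $O(\rho_n^{2j})$, because a product in which some index occurs only once has mean zero. The same argument, conditionally on unit $i$, gives
$$\max_iE\{\mu_k^{r-1}h(y_i,\cdot)-g(y_i)\}^2=O(\rho_n^2). \tag{A2}$$
The masses of $\hat P_k-\mu_k$ are uniformly $O_p(\rho_n/n)$. Expanding once more and using (A2), we obtain
$$T_k-\theta_n=r(\hat P_k-P)g+O_p(\rho_n^2)=\hat P_k\psi+O_p(\rho_n^2).$$
By (1), $\hat P_k\psi=\hat P_ke=\mu_ke+\lambda_k'\mu_k(\tilde xe)+O_p(\rho_n^2)$. Since $P(\tilde xe)=0$,
$$\sqrt n(T_k-\theta_n)=n^{-1/2}\sum_i\xi_{ik}d_ie_i+o_p(1).$$
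Lyapunov's theorem now yields
$$\sqrt n\,(T_0-\theta_n,\mathbf t')'\to N\{0,V\operatorname{diag}(1,\Gamma)\}. \tag{A3}$$

*The likelihood.* Deleting unit $i$ changes $\hat P_0$ by $-\tilde w_i(\delta_i-\hat P_0)/(1-\tilde w_i)$. Hence, uniformly in $i$,
$$v_i=T_0+r\{\hat P_0^{r-1}h(y_i,\cdot)-T_0\}+O_p(n^{-1}).$$
So the $v_i$ are bounded with probability tending to one, and $\bar v=T_0+O_p(n^{-1})$. By (A2), the mean square of $v_i-\theta_n-\psi(y_i)$ tends to zero in probability, both over the sample and over $I_+$. In particular $\hat\sigma^2\to\sigma^2>0$.

For $t$ near $\bar v$, the multiplier $\kappa$ solving $\sum_i\tilde w_i(v_i-t)/\{1+\kappa(v_i-t)\}=0$ is $(\bar v-t)\hat\sigma^{-2}\{1+O(|\bar v-t|)\}$. Therefore
$$r_{JEL}(t)=2m\sum_i\tilde w_i\log\{1+\kappa(v_i-t)\}=\frac{m(\bar v-t)^2}{\hat\sigma^2}\{1+O(|\bar v-t|)\}. \tag{A4}$$
Part (a) follows from (A3) and (A4).

If $K+1\ge p$, then by (A1) the matrix $A$ has rank $p$ with probability tending to one. Regression on $(1,q_{i0},\dots,q_{iK})$ then has the same residuals as regression on $(1,x_i')$. The law of large numbers over $I_+$ gives $\hat V_{reg}\to V$ and $\hat R_0^2\to R^2$, which proves (b). The length formula follows from (A4) and the convexity of $r_{JEL}$. ∎

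**The least favourable surveys.** Rescale $h$ so that $\sigma=1$. From now on $\psi$ and $\theta$ are those of $Q$. By (C1), a multiple $\phi$ of the residual of $d\psi$ on $(1,d)$ is bounded and satisfies
$$E\phi=E(d\phi)=0,\qquad E(d\psi\phi)=1 .$$
For $|u|\le1$, $\tau>0$ and large $n$, draw $(y,d)$ from $(1+u\phi/\sqrt n)Q$, and set
$$x=\Big(\psi(y)+\frac{\tau\varepsilon_1}{\sqrt d},\ \frac{\varepsilon_2}{\sqrt d},\dots,\frac{\varepsilon_p}{\sqrt d}\Big)',$$
where the $\varepsilon_j$ are standard normal, independent of each other and of $(y,d)$. This sequence is admissible. Direct calculation gives
$$\bar X=(u/\sqrt n,0,\dots,0)',\qquad \theta_n=\theta+u/\sqrt n+O(n^{-1}),$$
$$\Sigma=\operatorname{diag}(1+\tau^2,1,\dots,1),\qquad R^2=\frac1{1+\tau^2},\qquad V=\frac{\tau^2+\tau^4E(d^2\psi^2)}{(1+\tau^2)^2}. \tag{A5}$$

In the *reference experiment*, $\mathcal D=(y_i,d_i)_{i\le n}$ is drawn from $Q^n$ instead, and the calibration target $\bar X$ is left unchanged. The chi-square divergence between the two laws of $\mathcal D$ is $(1+u^2E\phi^2/n)^n-1$. The two files are therefore within $O(|u|)$ in TV, uniformly in $n$ and $\tau$.

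Define the vector $\Delta$ by $\Delta_k=n^{-1/2}\sum_ib_{ik}\psi(y_i)$. It is a function of $\mathcal D$, and $E\|\Delta\|^2=O(1)$ under $Q^n$.

**Lemma A.1** *Let $\eta,\zeta_2,\dots,\zeta_p$ be independent $N(0,\Omega)$ vectors, independent of $\mathcal D\sim Q^n$. Put*
$$a=\frac{\Delta-u\mathbf 1+\tau\eta}{1+\tau^2},\qquad G=\tau^2aa'+\sum_{j=2}^p\zeta_j\zeta_j' .$$
*There are randomized maps of $(\mathcal D,a,G)$, not depending on $(u,\tau)$, whose output is within $o(1)$ in TV of the reference file, for every fixed $(u,\tau)$.*

**Proof.** Let $\Xi$, $B$ and $W$ be the matrices with entries $\xi_{ik}$, $b_{ik}$ and $w_{ik}$. Put
$$\Omega_n=B'\Xi/n=\Omega+o_p(1),\qquad \Pi=I-n^{-1}\Xi\Omega_n^{-1}B' .$$
Then $B'\Pi=0$ and $\Pi\Xi=0$. In particular $\Pi\mathbf 1=0$. Let $X$ have rows $(x_i-\bar X)'$ and put $X^\circ=\Pi X$, so that
$$X=X^\circ+n^{-1/2}\Xi\Omega_n^{-1}Z . \tag{A6}$$

Given $\mathcal D$, the columns of $X$ are independent Gaussian vectors with covariances proportional to $\operatorname{diag}(1/d_i)$. Since $\Pi\operatorname{diag}(1/d_i)B=\Pi\Xi=0$, the matrices $X^\circ$ and $Z=n^{-1/2}B'X$ are conditionally independent. The first column of $Z$ is conditionally $N(\Delta-u\bar b,\tau^2\Omega_n)$, and the others are $N(0,\Omega_n)$. Thus $Z=O_p(1)$ and (A1) still holds. With probability tending to one, all entries of $X$ and $X^\circ$ are bounded by a power of $\log n$.

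*Step 1: the file is determined by $\mathcal D$ and $U=X^\circ A'$.* For a vector $\gamma$ and a square matrix $J$ of order $K+1$, define
$$L(J)=U+n^{-1/2}\Xi\Omega_n^{-1}J,\qquad W(\gamma,J)_{ik}=b_{ik}F\big(n^{-1/2}\{\gamma_k-L(J)_{ik}\}\big).$$
At $J=ZA'$ and the true $\gamma$, we have $L(J)=XA'$ and $W(\gamma,J)=W$. By (1), this pair solves
$$n^{-1/2}\{W(\gamma,J)'\mathbf 1-n\mathbf 1\}=0,\qquad n^{-1/2}W(\gamma,J)'L(J)=0 . \tag{A7}$$
The system (A7) involves only $\mathcal D$ and $U$.

Consider the ball $\|(\gamma,J)\|\le\log n$. Uniformly on it, and entry by entry,
$$W(\gamma,J)_{ik}=b_{ik}+O_p(\rho_n),\qquad \sqrt n\,\frac{\partial W_{ik}}{\partial\gamma_k}=b_{ik}+O_p(\rho_n),\qquad \sqrt n\,\frac{\partial W_{ik}}{\partial J}=O_p(\rho_n).$$
Also $n^{-1}B'L(J)=n^{-1/2}J$ and $n^{-1}B'\Xi\Omega_n^{-1}=I$. Hence the first expression in (A7) has derivative $I+o_p(1)$ in $\gamma$ and $o_p(1)$ in $J$. The second has derivative $o_p(1)$ in $\gamma$ and the identity plus $o_p(1)$ in $J$.

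A map whose Jacobian is uniformly within $1/2$ of the identity on a convex set is injective there. The true pair is $O_p(1)$, so with probability tending to one it is the only solution in the ball. Let $\Psi_n(\mathcal D,U)$ be the weight matrix of the solution when this is unique, and $B$ otherwise. Then $\Psi_n$ does not depend on $(u,\tau)$, and
$$\Pr\{W=\Psi_n(\mathcal D,U)\}\to1 .$$

*Step 2: (A1) holds in total variation.* Condition on $(\mathcal D,X^\circ)$ and regard $Z$ as a free variable in (A6). After multiplication by $\sqrt n$, the equations (1) read
$$\sqrt n(\bar b_k-1)+\gamma_k+\mathcal E_{k1}=0,\qquad Z_k-A_k\Sigma+\mathcal E_{k2}=0 .$$
The remainders and their first derivatives in $(\gamma,A,Z)$ tend to zero in probability, uniformly on bounded sets. To see this, write $F(t)=1+t+f(t)$, where $f(t)=O(t^2)$ and $f'(t)=O(|t|)$. The arguments of $F$ and their derivatives are $O_p(\rho_n)$, so the terms containing $f$ contribute $O_p(\sqrt n\rho_n^2)=o_p(1)$. For the remaining terms, let $X_i$ denote the rows of $X$. By (A6),
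$$n^{-1}\sum_ib_{ik}X_i=n^{-1/2}Z_k,\qquad n^{-1}\sum_ib_{ik}X_i'X_i=n^{-1}\sum_ib_{ik}X_i^{\circ\prime}X_i^\circ+O_p(\rho_n),$$
with the same error bound for derivatives in $Z$. Evaluating at the realized $Z$ shows that the last sum is $\Sigma+o_p(1)$.

The contraction and implicit function theorems now give $A=f_n(Z)$ with probability tending to one. Here $f_n$ depends only on $(\mathcal D,X^\circ)$, and $f_n(Z)-Z\Sigma^{-1}\to0$ in probability in the $C^1$ norm on every fixed ball. On such a ball $f_n$ is eventually injective, and its inverse and Jacobian approach those of the linear map.

The conditional law of $Z$ is Gaussian, with a tight mean and a covariance that has a nonsingular limit. Apply the change of variables formula on a ball, and then let the radius grow. This shows that the conditional laws of $A$ and $Z\Sigma^{-1}$ are within $o_p(1)$ in TV. Replacing $\Omega_n$ by $\Omega$ and $\bar b$ by $\mathbf 1$ costs another $o_p(1)$. Thus $(\mathcal D,X^\circ,A)$ is within $o(1)$ in TV of $(\mathcal D,X^\circ,A^0)$, where $A^0=(a,\zeta_2,\dots,\zeta_p)$ is independent of $X^\circ$ given $\mathcal D$.

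*Step 3: simulation.* Let $\boldsymbol\psi=(\psi(y_i))_{i\le n}$. Let $\tilde E$ be a fresh $n\times(K+1)$ matrix with independent $N(0,1/d_i)$ entries in row $i$. Since $A^0\operatorname{diag}(\tau^2,1,\dots,1)A^{0\prime}=G$, the conditional law of $X^\circ A^{0\prime}$ given $(\mathcal D,A^0)$ is that of
$$\tilde U=\Pi\boldsymbol\psi a'+\Pi\tilde EG^{1/2}.$$
The required map outputs $(\mathcal D,\Psi_n(\mathcal D,\tilde U))$. ∎

**Lemma A.2** *Let $K\le p-2$ and $Y\sim N(u\mathbf 1,\tau^2\Omega)$. There are randomized maps of $Y$, not depending on $(u,\tau)$, such that*
$$\limsup_n\mathrm{TV}(\text{output},\text{true file})\le\epsilon(\delta)\qquad\text{whenever } |u|\le\delta,\ 0<\tau\le\delta,$$
*where $\epsilon(\delta)\to0$ as $\delta\to0$. For arbitrary $K$, the same holds with maps that may depend on $\tau$.*

**Proof.** Passing to the reference experiment costs $O(\delta)$. Given $\mathcal D$, the vector $\Delta-a$ is Gaussian with mean $(u\mathbf 1+\tau^2\Delta)/(1+\tau^2)$ and covariance $\tau^2\Omega/(1+\tau^2)^2$. Its law is within $O\{\tau(1+\|\Delta\|)\}$ of $N(u\mathbf 1,\tau^2\Omega)$ in TV. At a further cost of $O(\delta)$, we may therefore draw $\mathcal D$ independently of $Y$ and put $a=\Delta-Y$. If $\tau$ may be used, we now generate $G$ and apply Lemma A.1.

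If $p-1\ge K+1$, the Wishart matrix $G_0=\sum_{j\ge2}\zeta_j\zeta_j'$ has a Lebesgue density on the symmetric matrices. Translation is continuous in $L^1$, and $a$ is tight uniformly in $n$, $u$ and $\tau\le1$. So replacing $G=G_0+\tau^2aa'$ by $G_0$ has a cost that vanishes with $\delta$. The resulting map does not use $\tau$. ∎

**Proof of Theorem 3.2.** The upper bounds follow from Theorem 3.1. Let $C_n$ be valid. Let $\tilde C$ be $\sqrt n(C_n-\theta)$, enlarged by $O(n^{-1/2})$ so that $\theta_n\in C_n$ implies $u\in\tilde C$.

Below, $o(1)$ refers to letting $n\to\infty$ and then $\delta\to0$. We put priors on $(u,\tau)$, always with $u$ uniform on $[-\delta,\delta]$ and independent of $\tau$. By Fatou's lemma, Lemma A.2 and the relation $V/\tau^2\to1$ from (A5), the interval computed from the simulated file satisfies, for each fixed $M$,
$$\Pr(u\in\tilde C)\ge1-\alpha-o(1),\qquad E\min\Big\{M,\frac{|\tilde C|}{2z\tau}\Big\}\le\mathcal L(C)+o(1). \tag{A8}$$

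*Case $1\le K\le p-2$.* Let $\log\tau$ be uniform on $[3\log\delta,2\log\delta]$. The coordinate $Y_0$ is independent of $\Gamma^{-1/2}(Y_k-Y_0)_{k\ge1}\sim N(0,\tau^2I_K)$. The direction of the latter vector is uniform, so $Y$ can be simulated from
$$Y_0=u+\tau\nu,\qquad s=\tau\chi,$$
where $\nu\sim N(0,1)$ and $\chi\sim(\chi_K^2/K)^{1/2}$ are independent.

For fixed $(\nu,\chi)$, the law of $(Y_0,\log s)$ is within $\delta|\nu|/2+|\log\chi|/\log(1/\delta)$ in TV of the prior law of $(u,\log\tau)$. At a cost of $o(1)$, we may thus take $(\nu,\chi)$ independent of $(Y_0,s,\tilde C)$, with $u=Y_0-s\nu/\chi$ and $\tau=s/\chi$.

Put $c=|\tilde C|/(2s)$ and $H(t)=\Pr(|\nu/\chi|\le t)$. Student's density is symmetric and unimodal, so the conditional coverage is at most $H(c)$. Hence
$$EH(c)\ge1-\alpha-o(1). \tag{A9}$$
The function $H$ is concave and bounded, with $H(t_K)=1-\alpha$. For a large constant $c_0$, therefore,
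$$H(t)\le1-\alpha+H'(t_K)\{\min(t,c_0)-t_K\}\qquad\text{for all }t\in[0,\infty].$$
With (A9), this gives $E\min(c,c_0)\ge t_K-o(1)$. By independence,
$$E\min(M,c\chi/z)\ge z^{-1}\,E\min(c,c_0)\;E\min(\chi,Mz/c_0).$$
Insert this in (A8), take the limits, and then let $M\to\infty$. We obtain $\mathcal L(C)\ge\ell_K$.

*Case $K\ge p-1$.* Fix $\tau=\delta^2$ and use the last assertion of Lemma A.2. The file can then be simulated from $Y_0$ alone. The preceding argument with $s=\tau$, $\chi=1$ and $z$ in place of $t_K$ gives $\mathcal L(C)\ge1$.

*Case $K=0$, $p\ge2$.* For $\tau=\delta^2$, (A9) again holds with $s=\tau$ and $\chi=1$. Choose $c_1>0$ with $H(c_1)=(1-\alpha)/2$. Then
$$\Pr(|\tilde C|>2c_1\delta^2)\ge(1-\alpha)/2-o(1). \tag{A10}$$
For both $\tau=\delta^2$ and $\tau=\delta^3$, the law of $Y_0$ is within $o(1)$ of the uniform law on $[-\delta,\delta]$. The simulation does not use $\tau$, so (A10) also holds for $\tau=\delta^3$. Now (A8) gives $\mathcal L(C)\ge M(1-\alpha)/2$ for every $M$. ∎

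**Proof of Theorem 3.3.** Theorem 3.1(b) shows that (i) implies (ii). Equations (A3) and (A4) show that (ii) implies (iii).

Suppose that (iii) holds and $K\le p-2$. Put $\hat s=\hat\sigma(n/m)^{1/2}$. By (A3) and (A4), both $\sqrt n|\bar v-\theta_n|/\hat s$ and $\sqrt n|\bar v-\theta_n|/\sqrt V$ converge in law to $|N(0,1)|$. So the interval $\bar v\pm z\hat s/\sqrt n$ is valid, for every $\alpha$ and its quantile $z$. Moreover,
$$\liminf\Pr(\hat s\le20\sqrt V)\ge\Pr(|\nu|\ge0.1)-\Pr(|\nu|>2)>0.8 .$$
Under each of the priors above, it follows that
$$\Pr(|\tilde C|\le44z\tau)\ge0.8-o(1). \tag{A11}$$

If $K=0$, this contradicts (A10) at $\tau=\delta^3$ and $\alpha=0.05$. If $K\ge1$, let $\chi_*$ be the median of $\chi$. By (A11), $\Pr(c\le22z/\chi_*)\ge0.3-o(1)$. Then (A9) gives
$$\Pr(|\nu|>z)=\alpha\ge0.3\,\Pr(|\nu/\chi|>22z/\chi_*)\qquad\text{for every }z>0.$$
This fails for large $z$, because Student's tails are polynomial. Hence (iii) implies (i).

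For the last assertion, take $u=0$, so that the reference experiment is the true one. By (A5),
$$V=R^2(1-R^2)+(1-R^2)^2E(d^2\psi^2),$$
which is not constant on any interval of values of $R^2$. Choose $\tau_1,\tau_2$ with $R^2$ in the given interval and with different values of $V$.

Given $\mathcal D$, the pair $(a,G)$ has a density that is positive wherever $G-\tau^2aa'$ is positive definite. The integral of the minimum of the two densities is therefore positive. It depends on $\mathcal D$ only through $\Delta$, and continuously so. Since $\Delta$ is tight, Lemma A.1 shows that the TV distance between the two files has upper limit less than one. No estimator can be consistent under both laws. ∎

**Proof of Theorem 3.4.** Put $k=K+1<p$, and let $\mathcal B$ have the $\mathrm{Beta}\{k/2,(p-k)/2\}$ law. Since $E\mathcal B=k/p$ and $E\mathcal B^2=k(k+2)/\{p(p+2)\}$,
$$\min_cE(c\mathcal B-1)^2=\frac{2(p-k)}{p(k+2)},\qquad\text{attained at }c=\frac{p+2}{k+2}. \tag{A12}$$

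For the lower bound, take $u=0$ and $\tau$ large. Given $\mathcal D$, the law of $\tau a$ is within $O\{(1+\|\Delta\|)/\tau\}$ of $N(0,\Omega)$ in TV. At a cost of $O(1/\tau)$, we may thus replace $(a,G)$ in Lemma A.1 by $(\eta/\tau,\Theta\Theta')$, where $\Theta=(\eta,\zeta_2,\dots,\zeta_p)$ is independent of $\mathcal D$.

The law of $\Theta$ is invariant under right multiplication by orthogonal matrices. Hence $G=\Theta\Theta'$ is independent of $G^{-1/2}\Theta$, which is uniform among the $k\times p$ matrices with orthonormal rows. It follows that $G^{-1/2}a$ is spherically symmetric, is independent of $G$, and has squared length $\tau^{-2}\mathcal B$. The file can therefore be simulated from the single number $\varrho=\tau^{-2}\mathcal B$.

Let $\log\tau$ be uniform on $[\log(1/\delta),2\log(1/\delta)]$. For small $\delta$, all these surveys have $R^2\le\rho$. By the shift argument used for Theorem 3.2, at a cost of $o(1)$ we may take $\mathcal B$ independent of $\varrho$ and of the simulated file. With $c=\hat R^2/\varrho$, we have $\hat R^2/R^2=c\mathcal B(1+\tau^{-2})$. The truncated Bayes risk is thus at least
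$$\inf_cE\min\{M,(c\mathcal B-1)^2\}-o(1).$$
For $M\ge2$, this expectation exceeds one when $c$ lies outside a fixed bounded set. On that set the truncation is inactive for large $M$. Fatou's lemma and (A12) give the lower bound.

Finally let $d\equiv1$. By (A1), $A\Sigma^{1/2}$ converges in law to a matrix with independent $N(0,\Omega)$ columns. The row space of the limit is a uniformly distributed $k$-dimensional subspace of $\mathbb R^p$. By the law of large numbers over $I_+$,
$$\sigma^2\hat R_0^2=\beta'\Sigma A'(A\Sigma A')^{-1}A\Sigma\beta+o_p(1).$$
The leading term is the squared length of the projection of $\Sigma^{1/2}\beta$ on the row space of $A\Sigma^{1/2}$. Since $\|\Sigma^{1/2}\beta\|^2=\sigma^2R^2$, we obtain $\hat R_0^2\to R^2\mathcal B$ in distribution. By (A12), the stated estimator attains the bound. ∎
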